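\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}

\title{Smoothness-adaptive complexity of a subspace minimization\\ conjugate gradient method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subspace minimization conjugate gradient (SMCG) method of Liu, Ni, Liu and Sun projects the memoryless BFGS direction onto a two-dimensional subspace and is restarted by Powell's test. Its convergence theorem asserts that $\liminf\|g_k\|=0$ when the gradient is Lipschitz continuous and the level set is bounded, and gives no rate. We first make explicit a descent test on which that theorem depends, and prove convergence for every continuously differentiable function with a bounded level set. We then show that the method adapts to higher smoothness. If the derivatives of orders $1,\dots,p$ are Lipschitz continuous, it reaches $\|g_k\|<\eps$ in $O(\eps^{-2-1/p})$ iterations, with constants independent of the dimension. For $p\ge2$ and an asymptotically exact line search the bound becomes $O(\eps^{-2}\log(1/\eps)+\eps^{-11/6-1/p})$. No angle condition or periodic restart is used. Worst-case examples show that the last bound is sharp up to the logarithm for every $p\ge6$, and that a Lipschitz Hessian is not enough for the order $\eps^{-2}$.

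\medskip\noindent
\textbf{Keywords} Conjugate gradient method $\cdot$ Subspace minimization $\cdot$ Powell restart $\cdot$ Global convergence $\cdot$ Worst-case complexity

\noindent\textbf{Mathematics Subject Classification} 90C06 $\cdot$ 90C26 $\cdot$ 65K05
\end{abstract}

\section{Introduction}

This paper is concerned with the problem
\[
\min_{x\in\R^n}f(x),
\]
where $f$ is possibly nonconvex and has a continuous gradient $g$. A conjugate gradient method computes
\begin{equation}\label{eq:iter}
x_{k+1}=x_k+\alpha_kd_k,
\end{equation}
with $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$. We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The choices of Hestenes and Stiefel \cite{HS} and of Dai and Kou \cite{DK13} are
\[
\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad
\beta_k^{DK}=\beta_k^{HS}-\frac{\|y_{k-1}\|^2\,g_k^Td_{k-1}}{(d_{k-1}^Ty_{k-1})^2}.
\]
Such methods can fail on nonconvex functions \cite{P84}. Gilbert and Nocedal \cite{GN} showed that truncation of $\beta_k$, together with sufficient descent, restores $\liminf\|g_k\|=0$. Their argument by contradiction also underlies the theorems of Hager and Zhang \cite{HZ} and of Dai and Kou \cite{DK13}.

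Subspace minimization conjugate gradient (SMCG) methods go back to Yuan and Stoer \cite{YS} and were developed in \cite{DK16,LL}. They choose $d_k$ in $\mathrm{Span}\{g_k,s_{k-1}\}$, usually by minimizing a model. Liu, Ni, Liu and Sun \cite{LNLS} instead project the memoryless BFGS direction onto this subspace. They truncate the result and apply the restart test of Powell \cite{P77}. Their main theorem \cite[Theorem 3.1]{LNLS} states that $\liminf\|g_k\|=0$ under the improved Wolfe line search, provided that $g$ is Lipschitz continuous and the level set is bounded. He and Liu \cite{HL} have since extended the method and its global convergence to vector optimization.

Nonconvex complexity bounds are available for modified conjugate gradient methods; see Chan--Renous-Legoubin and Royer \cite{CR}, Neumaier, Kimiaei and Azmi \cite{NKA}, and Mohammad et al.\ \cite{MMMC}. These methods obtain the order $\eps^{-2}$ of steepest descent by controlling the length of $d_k$ or its angle with $-g_k$. Li, Ni and Zhang \cite{LNZ} dispense with Lipschitz continuity, again for a modified method. For unmodified methods, Das Gupta et al.\ \cite{DFST} give rates in the strongly convex case with exact line search.

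These results do not cover the method of \cite{LNLS}, whose directions may be arbitrarily close to orthogonal to the gradient. That freedom has a purpose, since any fixed bound on $\|d_k\|/\|g_k\|$ interrupts the linear conjugate gradient method on some convex quadratics. This raises the question of how many iterations the method needs, and whether it can match the guarantee of steepest descent.

Let $N(\eps)$ be the first index with $\|g_k\|<\eps$. We prove the following bounds for functions with a bounded level set. Here $p$ is the number of Lipschitz continuous derivatives; the method does not know $p$.
\begin{center}
\begin{tabular}{llll}
\toprule
Smoothness & Line search & Upper bound on $N(\eps)$ & Worst-case lower bound\\
\midrule
$C^1$ only & improved Wolfe & finite & \\
$p\ge1$ & improved Wolfe & $\eps^{-2-1/p}$ & $\eps^{-2}$\\
$p=2$ & asymptotically exact & $\eps^{-7/3}$ & $\eps^{-13/6}$\\
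$p=3,4,5$ & asymptotically exact & $\eps^{-11/6-1/p}$ & $\eps^{-2}$\\
$p\ge6$ & asymptotically exact & $\eps^{-2}\log(1/\eps)$ & $\eps^{-2}$\\
\bottomrule
\end{tabular}
\end{center}
In particular, $N(\eps)\le\eps^{-2-o(1)}$ for every $C^\infty$ function with a bounded level set, under the line search used in \cite{LNLS}. As in \cite{LNLS}, the analysis needs sufficient descent. This is automatic under a suitable strong Wolfe search, but it has to be tested in general (Remark~\ref{rem:descent}).

The main observation is geometric. Between restarts, Powell's test forces the gradient to change by a fixed fraction of its size at every step. When $f$ decreases little, the iterates move along a nearly straight polygon. A Rolle-type lemma shows that a smooth gradient cannot oscillate rapidly along such a polygon. The steps are therefore long on average, and it remains to bound the length of the polygon.

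Section 2 describes the method and its basic properties. Section 3 contains the convergence theorem and the upper bounds. The worst-case examples are built in Section 4, and Section 5 lists what remains open.

\section{The subspace minimization conjugate gradient method}

We recall the search direction, state the line search conditions and assumptions, and collect the estimates used later. Numbered references to \cite{LNLS} are to its arXiv version of March 2023.

\subsection{The search direction}

For $k\ge1$ put
\[
a_k=\frac{g_k^Ty_{k-1}}{\|g_k\|^2},\quad
b_k=\frac{\|y_{k-1}\|^2+\tau_ks_{k-1}^Ty_{k-1}}{\|g_k\|^2},\quad
\rho_k=\frac{g_k^Ts_{k-1}}{s_{k-1}^Ty_{k-1}},\quad
\bar\omega_k=\frac{(g_k^Ts_{k-1})^2}{\|g_k\|^2\|s_{k-1}\|^2}.
\]
In this notation the truncated direction of \cite{LNLS} is
\begin{equation}\label{eq:trial}
\hat d_k=u_kg_k+\bar v_ks_{k-1},\qquad
\bar v_k=\max\Big\{v_k,\,-l_k\frac{|g_k^Ts_{k-1}|}{\|s_{k-1}\|^2}\Big\},
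\end{equation}
where
\begin{equation}\label{eq:uv}
u_k=-\frac{1-a_k\rho_k}{1-\bar\omega_k},\qquad
v_k=\Big(\frac{1-2\bar\omega_k}{1-\bar\omega_k}a_k-\rho_kb_k\Big)\frac{\|g_k\|^2}{s_{k-1}^Ty_{k-1}}
+\frac{g_k^Ts_{k-1}}{(1-\bar\omega_k)\|s_{k-1}\|^2}.
\end{equation}
We allow any $l_k\in[0,\bar l\,]$, with $\bar l$ fixed, and any
\begin{equation}\label{eq:tau}
0\le\tau_k\le\max\{1,\ \|y_{k-1}\|^2/s_{k-1}^Ty_{k-1}\}.
\end{equation}
This includes all the choices made in \cite{LNLS}.

Fix $\xi_1,\eta_2\in(0,1)$, $\eta_1>0$ and $\bar c\in(0,1]$. The \emph{SMCG method} starts with $d_0=-g_0$ and takes $d_k=\hat d_k$ if
\begin{gather}
\bar\omega_k\le\xi_1,\qquad 1-\eta_2\le a_k\le1+\eta_1,\label{eq:powell}\\
g_k^T\hat d_k\le-\bar c\,\|g_k\|^2.\label{eq:descent}
\end{gather}
Otherwise it restarts with $d_k=-g_k$. It stops if $g_k=0$. Further restarts may be made at any iteration, so Step 5.1 of Algorithm 1 in \cite{LNLS} is allowed but not needed.

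The condition on $a_k$ is Powell's test $-\eta_1\|g_k\|^2\le g_k^Tg_{k-1}\le\eta_2\|g_k\|^2$. Formula (2.35) of \cite{LNLS} is printed with a restart when this inequality holds. We restart when it fails, as in \cite{P77} and as the proofs in \cite{LNLS} require.

\subsection{The line search and the assumptions}

The stepsize $\alpha_k>0$ satisfies
\begin{equation}\label{eq:wolfe}
f_{k+1}\le f_k+\delta g_k^Ts_k+\bar\eta_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,
\end{equation}
where $0<\delta<\sigma<1$, $\bar\eta_k\ge0$ and $\bar\eta=\sum_k\bar\eta_k<\infty$. Both the Wolfe conditions and the improved Wolfe conditions of \cite{DK13,LNLS} imply \eqref{eq:wolfe}. Since every $d_k$ is a descent direction, we have $s_k^Ty_k\ge(1-\sigma)|g_k^Ts_k|>0$ and
\begin{equation}\label{eq:rho}
-\sigma/(1-\sigma)\le\rho_k<1.
\end{equation}

\begin{assumption}\label{as:1}
The function $f$ is continuously differentiable on $\R^n$, and $\mathcal L=\{x:f(x)\le f_0+\bar\eta\}$ is bounded. We fix positive numbers $D\ge\operatorname{diam}\mathcal L$ and $W\ge(f_0+\bar\eta-\min f)/\delta$.
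\end{assumption}

\begin{assumption}\label{as:2}
For an integer $p\ge1$, the derivatives $\nabla f,\dots,\nabla^pf$ exist on an open convex set containing $\mathcal L$ and are $L$-Lipschitz there in the operator norm.
\end{assumption}

Throughout, a \emph{constant} depends only on $\delta,\sigma,\xi_1,\eta_1,\eta_2,\bar l,\bar c,D,W$ and, where they appear, on $p$, $L$ and the number $\kappa$ in \eqref{eq:acc}. It never depends on $n$, $k$ or $\eps$. We write $X\lesssim Y$ if $X\le CY$ for a constant $C$, and use $O(\cdot)$ in the same sense.

\subsection{Properties of the search direction}

The first lemma identifies cases in which the test \eqref{eq:descent} is redundant.

\begin{lemma}\label{lem:descent}
If \eqref{eq:powell} holds and $a_k\rho_k\le1-\vartheta$ with $0<\vartheta\le1$, then $g_k^T\hat d_k\le-\vartheta^2\|g_k\|^2$. If $|g_k^Td_{k-1}|\le\sigma|g_{k-1}^Td_{k-1}|$ and $\sigma\eta_1<1$, one can take $\vartheta=(1-\sigma\eta_1)/(1+\sigma)$.
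\end{lemma}

\begin{proof}
By \eqref{eq:uv} and $b_k\ge a_k^2$,
\[
-g_k^T(u_kg_k+v_ks_{k-1})=(1-2a_k\rho_k+b_k\rho_k^2)\|g_k\|^2\ge(1-a_k\rho_k)^2\|g_k\|^2.
\]
Since $\bar v_k\ge v_k$, this settles the cases $\bar v_k=v_k$ and $g_k^Ts_{k-1}\le0$. In the remaining case $\bar v_k\le0<g_k^Ts_{k-1}$, and so $g_k^T\hat d_k\le u_k\|g_k\|^2\le-\vartheta\|g_k\|^2$. The last assertion follows from $\rho_k\le\sigma/(1+\sigma)$ and $0<a_k\le1+\eta_1$.
\end{proof}

\begin{remark}\label{rem:descent}
Lemma 2.2 of \cite{LNLS} asserts sufficient descent without any test. On a run for which that assertion holds, \eqref{eq:descent} with small $\bar c$ changes nothing. Under \eqref{eq:wolfe} alone, however, the assertion can fail. Let $\eta_1\ge1/2$ and
\[
g_0=(-1,0)^T,\qquad g_1=(0,-T)^T,\qquad g_2=(2,2T)^T.
\]
Then $d_1=(T^2,T)^T$ and $\rho_2=4/5$. As $T\to\infty$ we have $a_2\uparrow3/2$, $\bar\omega_2\to0$ and $u_2\to1/5$. Thus, for large $T$, \eqref{eq:powell} holds and $g_2^T\hat d_2\ge(u_2-\bar l\bar\omega_2)\|g_2\|^2>0$. With unit stepsizes the three points are distinct, so a smooth coercive function interpolates these gradients together with values satisfying \eqref{eq:wolfe}. Some safeguard is therefore necessary. The extension in \cite{HL} uses a positive lower bound on $-u_k$ for the same purpose.
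\end{remark}

We shall describe the iteration through the quantities
\begin{gather*}
G_k=\|g_k\|,\qquad \ell_k=\|s_k\|,\qquad e_k=s_k/\ell_k,\qquad \theta_k=\|e_k-e_{k-1}\|,\qquad h_k=y_k/\ell_k,\\
\mu_k=-g_k^Te_k,\qquad c_k=\mu_k/G_k\in(0,1],\qquad w_k=\mu_k\ell_k.
\end{gather*}
Here $\mu_k$ is the initial slope of the step, $c_k$ is the cosine of its angle with $-g_k$, and $w_k$ is its predicted decrease. An \emph{interval} $I$ is a finite set of consecutive indices. We put $\ell(I)=\sum_{k\in I}\ell_k$ and $w(I)=\sum_{k\in I}w_k$.

The index $0$ counts as a restart, and $c_k=1$ at every restart. Step $k$ is called \emph{regular} if $\hat d_{k+1}$ is accepted, so that $k+1$ is not a restart.

\begin{lemma}\label{lem:basic}
Let Assumption \ref{as:1} hold and put $\chi=(1-\eta_2)/2$.
\begin{itemize}
\item[(i)] All iterates lie in $\mathcal L$, and $\sum_kw_k\le W$.
\item[(ii)] $\theta_k\lesssim c_k$ for $k\ge1$.
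\item[(iii)] If step $k$ is regular, then $\|y_k\|\ge\chi G_k$. If $k$ is a restart, then $\|y_k\|\ge(1-\sigma)G_k$.
\item[(iv)] $\ell([i,j])\le D\big(1+\sum_{k=i+1}^j\theta_k\big)$ for $i\le j$.
\end{itemize}
\end{lemma}

Part (ii) is the estimate of Gilbert and Nocedal \cite{GN}, also used in \cite{LNLS}. Part (iv) is a form of F\'ary's inequality between length and total curvature \cite{F}.

\begin{proof}
(i) Sum the first inequality in \eqref{eq:wolfe}.

(ii) At a restart $\theta_k\le2=2c_k$. Otherwise $|u_k|\lesssim1$ by \eqref{eq:powell} and \eqref{eq:rho}. Hence \eqref{eq:trial} gives $d_k=r+\beta e_{k-1}$ with $\beta\ge0$ and $\|r\|\le(|u_k|+\bar l)G_k$. Since $|\beta-\|d_k\||\le\|r\|$, we obtain $\theta_k\le2\|r\|/\|d_k\|$. Finally, $G_k/\|d_k\|\le c_k/\bar c$ by \eqref{eq:descent}.

(iii) For a regular step, $a_{k+1}\ge1-\eta_2$ gives $\|y_k\|\ge(1-\eta_2)G_{k+1}$. Therefore $G_k\le G_{k+1}+\|y_k\|\le\|y_k\|/\chi$. At a restart, $e_k^Ty_k\ge(1-\sigma)\mu_k=(1-\sigma)G_k$.

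(iv) Summation by parts yields
\[
\sum_{k=i}^je_k^T(x_{k+1}-x_k)=e_j^T(x_{j+1}-x_i)-\sum_{k=i+1}^j(e_k-e_{k-1})^T(x_k-x_i),
\]
and all distances between iterates are at most $D$.
\end{proof}

\section{Convergence Analysis}

In this section we fix $\eps\in(0,1/2]$ and an integer $N\ge1$ such that
\[
G_k\ge\eps\qquad(0\le k\le N).
\]
An upper bound for all such $N$ is a bound for $N(\eps)-1$. All intervals are contained in $[0,N-1]$.

\subsection{Global convergence without Lipschitz continuity}

\begin{theorem}\label{thm:C1}
Let $f$ satisfy Assumption \ref{as:1}. Then the SMCG method with the line search \eqref{eq:wolfe} either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.
\end{theorem}

\begin{proof}
Since $\mathcal L$ is compact, there is $\varrho>0$ such that $\|g(x)-g(x')\|<\eps\min\{\chi,1-\sigma\}$ whenever $x,x'\in\mathcal L$ and $\|x-x'\|<\varrho$.

Let $K$ be the set of $k\le N$ such that $k$ is a restart or step $k$ is regular. For $k\in K$, Lemma \ref{lem:basic}(iii) gives $\ell_k\ge\varrho$, and so $c_k\le w_k/(\eps\varrho)$. If $k<N$ and $k\notin K$, then $k+1$ is a restart; thus $k+1\in K$ and $c_k\le c_{k+1}$. It follows that $\sum_{k<N}c_k\le2W/(\eps\varrho)$, and that at least $(N-1)/2$ of the indices $k<N$ belong to $K$. By Lemma \ref{lem:basic}(ii) and (iv),
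\[
\frac{(N-1)\varrho}{2}\le\ell([0,N-1])\lesssim1+\frac{1}{\eps\varrho}.
\]
Hence $N(\eps)<\infty$ for every $\eps$. If no $g_k$ vanishes, this implies $\liminf\|g_k\|=0$.
\end{proof}

\subsection{Complexity under the improved Wolfe line search}

From now on Assumptions \ref{as:1} and \ref{as:2} are in force, so $\|h_k\|\le L$. For a regular step, Lemma \ref{lem:basic}(iii) gives
\begin{equation}\label{eq:reg}
G_k\lesssim\ell_k\|h_k\|\lesssim\ell_k\le D,\qquad
c_k=\frac{w_k}{G_k\ell_k}\lesssim\frac{w_k}{G_k^2}\|h_k\|.
\end{equation}
At a restart it gives $w_k\ge(1-\sigma)G_k^2/L$. Consequently
\begin{equation}\label{eq:irreg}
\#\{k<N:\text{ step $k$ is not regular}\}\lesssim\eps^{-2}.
\end{equation}
We first show that the vectors $h_k$ cannot stay in a narrow cone for long.

\begin{lemma}\label{lem:cone}
Let $I$ be an interval of regular steps. Suppose that every $h_k$, $k\in I$, makes an angle of at most $\pi/3$ with a fixed unit vector $z$. Then
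\[
|I|\lesssim1+\log\Big(\max_{k\in I}G_k/\eps\Big),\qquad \sum_{k\in I}\frac{\eps^2}{G_k^2}\lesssim1.
\]
\end{lemma}

\begin{proof}
For $k\in I$ we have $z^Tg_{k+1}-z^Tg_k\ge\|y_k\|/2\ge\chi G_k/2$, so $z^Tg_k$ is increasing. At an index with $A\le G_k<2A$, this sequence lies in $(-2A,2A)$ and then increases by at least $\chi A/2$. There are thus at most $1+8/\chi$ such indices. Sum over $A=2^j\eps$, $j\ge0$.
\end{proof}

The next lemma is the central one. Measuring the rotation of a vector by the sign changes of its projections, and then applying Rolle's theorem, is a known device for smooth curves; see Khovanskii and Yakovenko \cite{KY}. Our curve has corners and edges of very different lengths. What makes the argument work is that, by \eqref{eq:reg}, each corner is small \emph{relative to} $\|h_k\|$.

\begin{lemma}\label{lem:rolle}
There is a constant $\gamma>0$ with the following property. Let $I$ be an interval of regular steps, divided into $6p+1$ nonempty intervals called blocks. Suppose that the vectors $h_k$ at the first indices of any two consecutive blocks make an angle of at least $\pi/3$. If $w(I)\le\gamma\eps^2$, then
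\[
\max_{k\in I}G_k\lesssim\ell(I)^p.
\]
\end{lemma}

\begin{proof}
Write $\ell=\ell(I)$. By \eqref{eq:reg} it suffices to prove $\max_{k\in I}\|h_k\|\lesssim\ell^{p-1}$. This is immediate if $p=1$ or $\ell>1/2$. Assume therefore that $p\ge2$ and $\ell\le1/2$.

\medskip
(i) \emph{A scalar projection.}
Let $S$ contain the first index of each block, and one index in each block at which $\|h_k\|$ is largest. Then $|S|\le12p+2$. Let $z$ be uniformly distributed on the unit sphere of $\mathrm{Span}\{h_k:k\in S\}$.

Two vectors at angle $\phi$ have inner products of opposite signs with $z$ with probability $\phi/\pi$. The number $X$ of sign changes of $z^Th_k$ along the first indices of the blocks therefore satisfies $X\le6p$ and $\mathbb EX\ge2p$. Hence $\mathbb P(X\ge p)\ge1/6$. Both $|S|$ and the dimension of the span are bounded in terms of $p$. So there is $\nu=\nu(p)>0$ such that, with probability greater than $5/6$,
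\begin{equation}\label{eq:nu}
|z^Th_k|\ge\nu\|h_k\|\qquad\text{for all }k\in S.
\end{equation}
Fix a vector $z$ satisfying $X\ge p$ and \eqref{eq:nu}.

Split the ordered set $S$ into maximal groups of successive elements on which $z^Th_k$ has the same sign. In each group select an index maximizing $|z^Th_k|$. This gives indices $k_1<\dots<k_m$, with $m\ge p+1$, at which the signs alternate. Put $A_i=|z^Th_{k_i}|$. By \eqref{eq:nu},
\begin{equation}\label{eq:maxA}
\nu\max_{k\in I}\|h_k\|\le\max_iA_i.
\end{equation}

\medskip
(ii) \emph{A bound on the corners.}
If $k\in I\setminus S$, then the selected maximizer in the block of $k$ is the nearest element of $S$ on the left of $k$ or the nearest on the right. Every element of $S\cap[k_i,k_{i+1}]$ belongs to group $i$ or group $i+1$. Hence $\nu\|h_k\|\le\max\{A_i,A_{i+1}\}$ for all $k\in[k_i,k_{i+1}]$. Lemma \ref{lem:basic}(ii) and \eqref{eq:reg} now give, for a sufficiently small constant $\gamma$,
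\begin{equation}\label{eq:corners}
pL\sum_{k_i<k\le k_{i+1}}\theta_k\le C\,\frac{w(I)}{\eps^2}(A_i+A_{i+1})\le\frac{A_i+A_{i+1}}2.
\end{equation}

\medskip
(iii) \emph{Repeated differentiation.}
Let $x(t)$, $0\le t\le\ell$, parametrize by arc length the polygon formed by the steps in $I$. Away from the vertices define
\[
\psi_j(t)=\nabla^{j+1}f(x(t))[z,x'(t),\dots,x'(t)],\qquad 1\le j\le p-1.
\]
On each open edge, $\psi_1$ is the derivative of $z^Tg(x(t))$, we have $\psi_j'=\psi_{j+1}$ for $j\le p-2$, and $\psi_{p-1}$ is $L$-Lipschitz. Since $\|\nabla^{j+1}f\|\le L$, the jump of $\psi_j$ at the vertex $x_k$ has modulus at most $pL\theta_k$. Let $V(t,t')$ be the sum of $pL\theta_k$ over the vertices between $t$ and $t'$.

Call points $t_1<t_2<\cdots$, none of them a vertex, an \emph{alternating family} for $\psi_j$ if the values $\psi_j(t_i)$ are nonzero with alternating signs and
\[
V(t_i,t_{i+1})\le B_i:=\tfrac12\big(|\psi_j(t_i)|+|\psi_j(t_{i+1})|\big).
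\]
By the mean value theorem, $\psi_1$ takes the value $z^Th_{k_i}$ inside edge $k_i$. By \eqref{eq:corners}, these $m$ points form an alternating family for $\psi_1$.

Suppose that $\psi_j$ has an alternating family. The integral of its edgewise derivative over $(t_i,t_{i+1})$ equals $\psi_j(t_{i+1})-\psi_j(t_i)$ minus the jumps. It therefore has the sign of $\psi_j(t_{i+1})$ and modulus at least $B_i$.

If $j\le p-2$, there is consequently a point $t_i'\in(t_i,t_{i+1})$, not a vertex, at which $\psi_{j+1}$ has this sign and
\[
|\psi_{j+1}(t_i')|\ge B_i/\ell\ge2B_i.
\]
Because $V(t_i',t_{i+1}')\le B_i+B_{i+1}$, the points $t_i'$ form an alternating family for $\psi_{j+1}$. It has one point fewer, and its largest modulus is at least $1/(2\ell)$ times the previous one.

After $p-2$ repetitions we have a family of at least three points for $\psi_{p-1}$. For this family the same integral has modulus at most $L\ell$, so $B_i\le L\ell$ for all $i$. Thus $(2\ell)^{2-p}\max_iA_i\le2L\ell$, and \eqref{eq:maxA} finishes the proof.
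\end{proof}

The number of iterations can now be bounded by the length of the path.

\begin{lemma}\label{lem:count}
With $\Lambda=\ell([0,N-1])$, we have
\[
N\lesssim\eps^{-2}\log(1/\eps)+\Lambda\,\eps^{-1/p}.
\]
\end{lemma}

\begin{proof}
Remove the steps that are not regular. By \eqref{eq:irreg}, this removes $O(\eps^{-2})$ indices and leaves $O(\eps^{-2})$ maximal intervals. Divide each of these into blocks from left to right: a block starting at $i$ ends just before the first $k$ for which the angle between $h_k$ and $h_i$ exceeds $\pi/3$. Group the blocks into windows of $6p+1$ consecutive blocks, with at most one incomplete window in each maximal interval. By Lemma \ref{lem:cone} and \eqref{eq:reg}, every window $I$ satisfies
\[
|I|\lesssim1+\log\Big(\max_{k\in I}G_k/\eps\Big)\lesssim\log(1/\eps).
\]
Only $O(\eps^{-2})$ windows are incomplete or have $w(I)>\gamma\eps^2$. They account for the first term. For each remaining window, Lemma \ref{lem:rolle} and the inequality $1+\log t\le p\,t^{1/p}$, $t\ge1$, give $|I|\lesssim\ell(I)\eps^{-1/p}$. Summing over these windows gives the second term.
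\end{proof}

\begin{theorem}\label{thm:wolfe}
Let $f$ satisfy Assumptions \ref{as:1} and \ref{as:2}. For the SMCG method with the line search \eqref{eq:wolfe},
\[
N(\eps)\le C\eps^{-2-1/p}\qquad(0<\eps\le1/2),
\]
where $C$ depends only on $p,L,D,W$ and the parameters of the method. If $f$ is $C^\infty$ and satisfies Assumption \ref{as:1}, then
\[
\limsup_{\eps\to0}\frac{\log(1+N(\eps))}{\log(1/\eps)}\le2.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:reg}, \eqref{eq:irreg} and Lemma \ref{lem:basic}(i), we have $\sum_{k<N}c_k\lesssim\eps^{-2}$. Lemma \ref{lem:basic}(ii) and (iv) give $\Lambda\lesssim\eps^{-2}$, and Lemma \ref{lem:count} gives the bound. A $C^\infty$ function satisfies Assumption \ref{as:2} for every $p$ on an open ball containing $\mathcal L$.
\end{proof}

\begin{remark}\label{rem:general}
Theorems \ref{thm:C1} and \ref{thm:wolfe} use the formula for $d_k$ only through Lemma \ref{lem:basic}. They therefore hold for $d_k=-g_k+\beta_kd_{k-1}$ with \emph{any} $\beta_k\ge0$, provided that the method restarts whenever $g_k^Tg_{k-1}>\eta_2\|g_k\|^2$ or sufficient descent fails. No upper bound on $\beta_k$ is needed.
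\end{remark}

\subsection{Complexity under an asymptotically exact line search}

Let $p\ge2$. In addition to \eqref{eq:wolfe} we now require, for a fixed $\kappa\ge0$, that
\begin{equation}\label{eq:acc}
|g_{k+1}^Ts_k|\le\kappa\|s_k\|^3.
\end{equation}
Exact steps satisfy \eqref{eq:acc} with $\kappa=0$, but $\kappa$ may be arbitrarily large.

\begin{remark}
Steps satisfying both conditions exist if $\delta<1/2$ and $\kappa\ge3L/(1-2\delta)$. Let $\varphi(t)=f(x_k+te_k)$, and let $t_1$ be the first positive solution of $\varphi'(t)=-\delta\mu_k$. It satisfies \eqref{eq:wolfe}. If it violates \eqref{eq:acc}, then $Lt_1^2<(1-2\delta)\mu_k/6$. In that case $\varphi'$ has a first zero $t_2\le3t_1$, since otherwise linear extrapolation would give $\varphi'(3t_1)\ge(2-3\delta)\mu_k-3Lt_1^2>0$. The trapezoidal rule gives $\varphi(t_2)-\varphi(0)\le-\mu_kt_2/2+Lt_2^3/12\le-\delta\mu_kt_2$, so $t_2$ is admissible.
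\end{remark}

We shall improve the bound on $\Lambda$. The vectors $h_k$ and $h_{k-1}$ differ from $\nabla^2f(x_k)e_k$ and $\nabla^2f(x_k)e_{k-1}$ by at most $L\ell_k$ and $L\ell_{k-1}$, respectively. As the Hessian is bounded and symmetric,
\begin{equation}\label{eq:hess}
\|h_k-h_{k-1}\|\le L(\theta_k+\ell_{k-1}+\ell_k),\qquad
|h_k^Te_{k-1}-h_{k-1}^Te_k|\le L(\ell_{k-1}+\ell_k).
\end{equation}
Put $r_k=|\rho_k|b_k$. By \eqref{eq:wolfe} and \eqref{eq:acc},
\begin{equation}\label{eq:rk}
r_k\lesssim b_k\ell_{k-1}^2/\mu_{k-1}.
\end{equation}
The linear conjugate gradient method satisfies $\mu_k^{-2}=G_k^{-2}+\mu_{k-1}^{-2}$ and $g_{k+1}^Tg_k=0$. The next lemma gives perturbed forms of these identities.

\begin{lemma}\label{lem:onestep}
There is a constant $\bar r>0$ such that, if $k<N$ is not a restart and $r_k\le\bar r$, then
\begin{gather}
\mu_k^{-2}=(1+O(r_k))\big(G_k^{-2}+a_k^2\mu_{k-1}^{-2}\big),\label{eq:slope}\\
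|g_{k+1}^Tg_k|\lesssim b_kG_k^2\,\frac{(\ell_{k-1}+\ell_k)^2}{\min\{\mu_{k-1},\mu_k\}}.\label{eq:orth}
\end{gather}
\end{lemma}

\begin{proof}
Since $b_k\ge(1-\eta_2)^2$, we have $|\rho_k|\lesssim r_k$. Let $Y=e_{k-1}^Ty_{k-1}>0$. Then
\[
g_k^Te_{k-1}=\rho_kY,\qquad \mu_{k-1}=(1-\rho_k)Y,\qquad Y^2\le b_kG_k^2,\qquad \bar\omega_k\le|\rho_k|r_k.
\]
With $\beta=v_k\ell_{k-1}$, formulas \eqref{eq:uv} and \eqref{eq:powell} give
\[
u_k=-1+O(r_k),\qquad \beta Y=a_kG_k^2(1+O(r_k)).
\]
For small $\bar r$ we have $v_k>0$. The truncation is then inactive and $d_k=u_kg_k+\beta e_{k-1}$. It follows that
\[
g_k^Td_k=-G_k^2(1+O(r_k)),\qquad y_{k-1}^Td_k=O(r_kG_k^2),\qquad
\|d_k\|^2=(G_k^2+\beta^2)(1+O(r_k)).
\]
Substitution in $\mu_k^{-2}=\|d_k\|^2/(g_k^Td_k)^2$ proves \eqref{eq:slope}. The same relations show that $\beta\lesssim\|d_k\|\lesssim G_k^2/\mu_k$.

Taking the inner product of $d_k$ with $g_{k+1}$ gives
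\[
u_kg_{k+1}^Tg_k=\|d_k\|\,g_{k+1}^Te_k-\beta\,g_k^Te_{k-1}-\beta\ell_k\,h_k^Te_{k-1}.
\]
We bound the first two terms by \eqref{eq:acc}. For the third, \eqref{eq:hess} gives
\[
|h_k^Te_{k-1}|\lesssim\frac{r_kG_k^2}{\ell_{k-1}\|d_k\|}+\ell_{k-1}+\ell_k.
\]
Hence $|g_{k+1}^Tg_k|\lesssim G_k^2\big((\ell_{k-1}+\ell_k)^2/\mu_k+r_k\ell_k/\ell_{k-1}\big)$. Together with \eqref{eq:rk}, this proves \eqref{eq:orth}.
\end{proof}

\begin{lemma}\label{lem:length}
There is a constant $\zeta\in(0,1]$ such that every interval $I$ with $w(I)\le\zeta\eps^{11/6}$ satisfies $\ell(I)\lesssim1$.
\end{lemma}

\begin{proof}
Put $\hat w_k=\eps^{-11/6}w_k$, so that $\sum_{k\in I}\hat w_k\le\zeta$. The implied constants in this proof do not depend on $\zeta\in(0,1]$. Let $I_2$ be the part of $I$ starting at the first index with $c_k>\eps^{1/6}$, and let $I_1=I\setminus I_2$. Either part may be empty.

\medskip
(i) \emph{A bound on $\ell(I_1)$.}
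There are no restarts in $I_1$. Let $I'$ be $I_1$ without its last index. All steps in $I'$ are regular, and $\ell(I_1)\le\ell(I')+D$. Put $\Theta=\sum_{k\in I'}c_k$. By Lemma \ref{lem:basic}, $\ell(I')\lesssim1+\Theta$. By \eqref{eq:hess}, the total variation of the sequence $(h_k)_{k\in I'}$ is then also $O(1+\Theta)$.

Divide $I'$ into blocks: a block starting at $i$ ends just before the first $k$ with $\|h_k-h_i\|>\|h_i\|/2$. Lemma \ref{lem:cone} applies to this block, and shows that the sum of $\|h_k\|\eps^2/G_k^2$ over it is $O(\|h_i\|)$. For each block except the last, $\|h_i\|\le2\|h_{i'}-h_i\|$, where $i'$ starts the next block. For the last block, $\|h_i\|\le L$. Therefore
\[
\sum_{k\in I'}\|h_k\|\frac{\eps^2}{G_k^2}\lesssim1+\Theta.
\]
On $I'$, \eqref{eq:reg} gives $c_k^2\le\eps^{1/6}c_k\lesssim\hat w_k\|h_k\|\eps^2/G_k^2$. The Cauchy--Schwarz inequality now yields $\Theta^2\lesssim1+\Theta$. Thus $\Theta\lesssim1$ and $\ell(I_1)\lesssim1$.

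\medskip
(ii) \emph{Reduction to a bound on the slopes.}
We claim that
\begin{equation}\label{eq:claim}
\mu_k\ge\mu_*:=\frac{\eps^{7/6}}{2(1+\eta_1)^2}\qquad(k\in I_2).
\end{equation}
This implies $\ell(I_2)\le w(I)/\mu_*\lesssim\eps^{2/3}$, and hence the lemma.

Suppose that $m$ is the first index at which \eqref{eq:claim} fails. Let $t$ be the last index in $I_2$ with $t\le m$ and $c_t>\eps^{1/6}$. Then $\mu_t>\eps^{7/6}$, so $t<m$. None of $t+1,\dots,m$ is a restart, and
\begin{equation}\label{eq:short}
\ell_k\le w_k/\mu_*\lesssim\hat w_k\eps^{2/3}\qquad(t\le k<m).
\end{equation}
For the same indices, \eqref{eq:reg} gives $\eps^{13/6}\lesssim\mu_k\ell_k=w_k$. Hence
\begin{equation}\label{eq:few}
m-t\lesssim\zeta\eps^{-1/3}.
\end{equation}

\medskip
(iii) \emph{Bounds on the perturbations.}
We first show that
\begin{equation}\label{eq:drop}
G_k^2\lesssim G_{k+1}^2+\eps^{11/6}\qquad(t<k<m).
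\end{equation}
Only the case $G_{k+1}\le G_k$ needs proof. In this case \eqref{eq:powell} gives $g_k^Ty_k\le-(1-\eta_2)G_k^2$ and $g_k^Ty_{k-1}>0$. By \eqref{eq:hess} and \eqref{eq:short},
\[
G_k^2\lesssim\ell_k\,g_k^T(h_{k-1}-h_k)\lesssim\ell_kG_k(c_k+\ell_{k-1}+\ell_k)\lesssim w_k+G_k\eps^{4/3}.
\]
So $G_k^2\lesssim w_k+\eps^{8/3}\lesssim\eps^{11/6}$, which proves \eqref{eq:drop}.

For $t\le k<m$ we have $s_k^Ty_k\le w_k+\kappa\ell_k^3\lesssim\eps^{11/6}$. By \eqref{eq:tau},
\begin{equation}\label{eq:b}
b_{k+1}G_{k+1}^2\le2\|y_k\|^2+s_k^Ty_k\lesssim G_k^2+G_{k+1}^2+\eps^{11/6}.
\end{equation}
Moreover, $\ell_k^2/\mu_k\lesssim\hat w_k^2\eps^{1/6}$. If $k>t$, then \eqref{eq:drop} and \eqref{eq:b} give $b_{k+1}\lesssim\eps^{-1/6}$, so $r_{k+1}\lesssim\hat w_k^2$ by \eqref{eq:rk}. If $k=t$, the term $G_t^2$ in \eqref{eq:b} contributes to $r_{t+1}$ at most a constant times
\[
\frac{\ell_t^2G_t^2}{\mu_t\eps^2}=\frac{w_t^2}{c_t^2\mu_t\eps^2}\le\hat w_t^2\eps^{1/6},
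\]
and the other terms are treated as before. Thus
\begin{equation}\label{eq:rsmall}
r_{k+1}\lesssim\hat w_k^2\qquad(t\le k<m).
\end{equation}
For small $\zeta$, Lemma \ref{lem:onestep} therefore applies at $t+1,\dots,m$.

For $t+2\le k<m$, inequality \eqref{eq:b} and two applications of \eqref{eq:drop} give $b_kG_k^2\lesssim\eps^{-1/6}G_{k+1}^2$. By \eqref{eq:orth} and \eqref{eq:short},
\begin{equation}\label{eq:asmall}
|a_{k+1}-1|=\frac{|g_{k+1}^Tg_k|}{G_{k+1}^2}\lesssim(\hat w_{k-1}+\hat w_k)^2\qquad(t+2\le k<m).
\end{equation}

\medskip
(iv) \emph{The contradiction.}
Iterate \eqref{eq:slope} from $t+1$ to $m$. Use $a_k\le1+\eta_1$ for $k\le t+2$, and \eqref{eq:asmall} for larger $k$. With \eqref{eq:rsmall} and \eqref{eq:few} we obtain
\[
\mu_m^{-2}\le(1+\eta_1)^4e^{C\zeta}\big(\mu_t^{-2}+(m-t)\eps^{-2}\big)
\le(1+\eta_1)^4e^{C\zeta}(1+C\zeta)\eps^{-7/3}.
\]
For a sufficiently small constant $\zeta$, the right-hand side is at most $\mu_*^{-2}$. This contradicts the choice of $m$ and proves \eqref{eq:claim}.
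\end{proof}

\begin{theorem}\label{thm:acc}
Let $f$ satisfy Assumptions \ref{as:1} and \ref{as:2} with $p\ge2$. For the SMCG method with the line search \eqref{eq:wolfe} and \eqref{eq:acc},
\[
N(\eps)\le C\big(\eps^{-2}\log(1/\eps)+\eps^{-11/6-1/p}\big)\qquad(0<\eps\le1/2),
\]
where $C$ depends only on $p,L,D,W,\kappa$ and the parameters of the method. In particular, $N(\eps)=O(\eps^{-2}\log(1/\eps))$ for $p\ge6$.
\end{theorem}

\begin{proof}
Divide $[0,N-1]$ from left to right, closing an interval as soon as its sum of $w_k$ exceeds $\zeta\eps^{11/6}$. There are at most $1+W/(\zeta\eps^{11/6})$ intervals. Lemma \ref{lem:length} applies to each of them after its last step is removed, and that step has length at most $D$. Hence $\Lambda\lesssim\eps^{-11/6}$, and Lemma \ref{lem:count} gives the result.
\end{proof}

\section{Worst-case examples}

We now bound the worst case from below. Prescribing a run and then interpolating a function through it is the approach of Cartis, Gould and Toint \cite{CGT}. The quadratic used below is a variant of Nesterov's tridiagonal example \cite{N}.

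\begin{theorem}\label{thm:lower}
Fix $p\ge2$, the sequence $(\bar\eta_k)$ and the parameters of the method, with $\delta\le1/2$. There are $L,D,W,c_*>0$ such that the following holds for all sufficiently small $\eps$. For some $n$ there are $f\in C^\infty(\R^n)$ and $x_0$ satisfying Assumptions \ref{as:1} and \ref{as:2} with these constants, and a run of the SMCG method without optional restarts, that has at least
\[
c_*\big(\eps^{-2}+\eps^{-4/3-5/(3p)}\big)
\]
initial iterates with $\|g_k\|=\eps$. The steps between them satisfy $f_{k+1}\le f_k+\delta g_k^Ts_k$ and $g_{k+1}^Ts_k=0$, and hence \eqref{eq:wolfe} and \eqref{eq:acc}.
\end{theorem}

\begin{proof}
All gradients constructed below have norm $\eps$ and satisfy $g_{k+1}^Td_k=0$. In this situation $\rho_k=\bar\omega_k=0$. By induction, as long as $1-\eta_2\le a_k\le1+\eta_1$, the trial direction is accepted and
\begin{equation}\label{eq:exact}
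d_k=-g_k+a_kd_{k-1},\qquad g_k^Td_k=-\eps^2,\qquad
\mu_k^{-2}=\eps^{-2}+a_k^2\mu_{k-1}^{-2},\qquad\theta_k\le2c_k.
\end{equation}
Put
\[
\lambda=\eps^{1/p},\qquad m=\lceil(\lambda/\eps)^{2/3}\rceil,\qquad M=m+\lfloor1/\lambda\rfloor.
\]
Note that $m\to\infty$ and $m\eps^2\to0$ as $\eps\to0$. The implied constants in this proof depend only on $p$ and $\eta_1$.

\medskip
(i) \emph{One cycle.}
Let $q_0,\dots,q_M$ be an orthonormal basis of $\R^{M+1}$, and define
\[
Q(x)=-\eps q_0^Tx+\tfrac12\sum_{i=1}^m\big((q_{i-1}-q_i)^Tx\big)^2.
\]
Start from $x_0=0$ and take $m$ steps on $Q$ with $\alpha_k=1$. Induction gives
\[
g_k=-\eps q_k,\qquad d_k=\eps(q_0+\dots+q_k),\qquad Q(x_k)=-k\eps^2/2\qquad(0\le k\le m).
\]
In particular, $\|x_k\|\le\eps m^{3/2}\le3\lambda$, $\mu_m=\eps/\sqrt{m+1}$ and $(\nabla^2Q)e_m=0$.

We prescribe the rest of the cycle. Take $\ell_k=\lambda$ for $m\le k<M$, and $\ell_M=20$. Let $n_k$ be the unit vector in the direction of $g_k-(g_k^Te_k)e_k$. With $\eta=\min\{\eta_1,1/2\}$ and $t_k=\eta/\sqrt{1-c_k^2}$, set
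\[
g_{m+1}=-\eps q_{m+1},\qquad
g_{k+1}=-\eps\Big(t_kn_k+\sqrt{1-t_k^2}\,q_{k+1}\Big)\quad(m<k<M),\qquad
g_{M+1}=\eps n_M.
\]
Then $a_{m+1}=1$, and $a_k=1+\eta$ for $m+2\le k\le M$. By \eqref{eq:exact},
\begin{equation}\label{eq:geo}
\mu_k\le\mu_m(1+\eta)^{-(k-m-1)}\qquad(m<k\le M).
\end{equation}
Thus, inductively, $c_k\le(m+1)^{-1/2}$ and the definitions make sense. For small $\eps$ we have $a_{M+1}=1-\sqrt{1-c_M^2}<1-\eta_2$, so Powell's test forces a restart at $M+1$.

For $m<k\le M$, the vectors $g_k$, $d_k$, $n_k$ and $x_k-x_m$ lie in
\[
E=\mathrm{Span}\{e_m,q_{m+1},\dots,q_M\}\subset\ker\nabla^2Q.
\]
By \eqref{eq:exact} and \eqref{eq:geo}, $\|e_k-e_m\|\lesssim m^{-1/2}$. So $e_m^Te_k\ge1/2$ for $m\le k\le M$ when $\eps$ is small. Also $\|x_k\|\le2$ for all $k\le M$.

Assign the values $f_0=0$ and $f_{k+1}=f_k-w_k/2$. They agree with $Q(x_k)$ for $k\le m$ and satisfy the required decrease condition. By \eqref{eq:geo}, $f_m-f_M\lesssim\mu_m\lambda\le m\eps^2$, and $\mu_M\le\eps^2$ for small $\eps$. The total decrease over the cycle is therefore
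\[
\Delta:=-f_{M+1}\lesssim m\eps^2.
\]

\medskip
(ii) \emph{Interpolation of the cycle.}
Fix $\Phi\in C^\infty(\R)$ with $\Phi(t)=0$ for $t\le0$ and $\Phi(t)=t$ for $t\ge1/2$. Let $\Psi(x)\in[0,1]$ be a fixed smooth function of $\|x\|^2$, equal to $1$ for $\|x\|\le3$ and to $0$ for $\|x\|\ge4$. The operator norms of its derivatives are bounded independently of the dimension. Put
\[
\tilde Q(x)=Q(x)+\mu_m\lambda\,\Phi\big(e_m^T(x-x_m)/\lambda\big).
\]
For $k\le m$ we have $e_m^T(x_k-x_m)\le0$, so $\tilde Q$ and $Q$ have the same value and gradient at $x_k$. On $x_m+E$ we have $Q(x)=f_m-\mu_me_m^T(x-x_m)$ and $\nabla Q=g_m$. Hence $\tilde Q(x_k)=f_m$ and $\|\nabla\tilde Q(x_k)\|\le2\eps$ for $m<k\le M$. Define
\[
F(x)=\tilde Q(x)+\sum_{k=m+1}^M\Psi\Big(\frac{20(x-x_k)}{\lambda}\Big)
\Big(f_k-f_m+(g_k-\nabla\tilde Q(x_k))^T(x-x_k)\Big).
\]
The summands are supported in balls of radius $\lambda/5$. Since $e_m^Ts_k\ge\lambda/2$ for $m\le k<M$, these balls are disjoint and contain none of $x_0,\dots,x_m$. Thus $F(x_k)=f_k$ and $\nabla F(x_k)=g_k$ for $0\le k\le M$.

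We have $|f_k-f_m|\lesssim\eps\lambda$ for $m<k\le M$. So for $1\le j\le p+1$, the $j$th derivative of each summand, and of $\tilde Q-Q$, is $O(\eps\lambda^{1-j})=O(\lambda^{p+1-j})$. Since $\|\nabla^2Q\|\le4$, the function $F$ and its derivatives up to order $p+1$ are $O(1)$ on $\|x\|\le4$.

\medskip
(iii) \emph{Repetition in a bounded region.}
Let $P=x_{M+1}=x_M+20e_M$, so $18\le\|P\|\le22$. Put
\[
A=-q_0^TP/\|P\|,\qquad B=n_M^TP/\|P\|,\qquad \Gamma=-q_0^Tn_M.
\]
A unit vector in $E$ has inner product of modulus at most $(m+1)^{-1/2}$ with $q_0$, and $n_M^Te_M=0$. Hence $|A|,|B|,|\Gamma|\le1/6$ for small $\eps$.

Let $J=\lceil1/(m\eps^2)\rceil$ and $n=\max\{M+1,J+5\}$. Choose orthonormal vectors $o_{-1},\dots,o_{J+1}$ in $\R^n$. In a plane orthogonal to them choose, by successive rotations, vectors $\pi_0,\dots,\pi_J$ with $\|\pi_j\|^2=1-2A^2-2B^2$ and $\pi_j^T\pi_{j+1}=\Gamma$. Set
\[
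z_j=\frac{\|P\|}{\sqrt2}\,o_j,\qquad \gamma_j=\sqrt2\,(Ao_{j+1}-Bo_{j-1})+\pi_j\qquad(0\le j\le J).
\]
The triples $(-q_0,P,n_M)$ and $(\gamma_j,z_{j+1}-z_j,\gamma_{j+1})$ have the same Gram matrix. There are therefore linear isometries $U_j:\R^{M+1}\to\R^n$, $0\le j<J$, with
\begin{equation}\label{eq:match}
U_jg_0=\eps\gamma_j,\qquad U_jP=z_{j+1}-z_j,\qquad U_jg_{M+1}=\eps\gamma_{j+1}.
\end{equation}
Define
\[
f(x)=\sum_{j=0}^{J-1}\Psi(x-z_j)\Big(F\big(U_j^T(x-z_j)\big)-j\Delta\Big)+\big(1-\Psi(x/7)\big)\|x\|^2.
\]
The points $z_j$ are at least $18$ apart and have norm less than $16$, so all the terms have disjoint supports. Since $J\Delta\lesssim1$, the derivatives of $f$ of orders $2,\dots,p+1$ are $O(1)$, and $f\ge-O(1)$. Also $f(z_0)=0$, and $f(x)=\|x\|^2$ for $\|x\|\ge28$. Both assumptions thus hold for the starting point $z_0$, with $L,D,W$ independent of $\eps$.

By \eqref{eq:match}, the final point, value and gradient of each copy of the cycle are the initial ones of the next copy, and a restart occurs there. The points $z_j+U_jx_k$, for $0\le j<J$ and $0\le k\le M$, therefore form a run with the stated properties. Their number is
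\[
J(M+1)\ge\frac{m+1/\lambda}{m\eps^2}\ge\eps^{-2}+\tfrac12\,\eps^{-4/3-5/(3p)}.\qedhere
\]
\end{proof}

\begin{remark}
The example for $p=2$ also satisfies Assumption \ref{as:2} with $p=1$. Thus, for every $p$, no dimension-free bound for this method has an exponent below $2$. For $p\ge6$, Theorem \ref{thm:acc} is sharp up to its logarithmic factor. For $p=2$ the lower bound has order $\eps^{-13/6}$, so smoothness beyond a Lipschitz Hessian is necessary for the exponent $2$.
\end{remark}

\section{Conclusion and Discussion}

With sufficient descent enforced, the SMCG method of \cite{LNLS} converges for all continuously differentiable functions with a bounded level set. Under the improved Wolfe line search, its dimension-free complexity exponent lies between $2$ and $2+1/p$, and so tends to that of steepest descent as the smoothness grows. The upper bound extends to all nonnegative conjugate parameters with Powell's restart (Remark \ref{rem:general}). Under an asymptotically exact line search with $\delta\le1/2$, the exponent is exactly $2$ for every $p\ge6$.

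We have not determined the exact exponent under \eqref{eq:wolfe} alone for finite $p\ge2$, or under \eqref{eq:acc} for $2\le p\le5$. We also do not know whether the logarithm in Theorem \ref{thm:acc} can be removed. The examples of Section 4 use a dimension that grows as $\eps\to0$, and their steps are stationary along the search line without necessarily being its first minimizer. Finally, the sharpness statements concern this method only: accelerated first-order methods attain exponents below $2$ under higher smoothness \cite{CDHS}.

\end{document}
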